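# The Optimal Support-Independent Penalty for Fourier Sampling in Translated Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive sensing hardware often selects a start time and then samples at $g$ fixed delays. Polak, Duarte and Goeckel bounded the cost of such grouping by a penalty factor that depends on the signal support and is never below $\sqrt g$, and they asked for penalties that do not depend on the support. We determine the best such penalty over all delay patterns, for complex $\ell_1$ recovery of signals of length $N$ with at most $s$ nonzero Fourier coefficients of random sign. For $N^\alpha\le s\le N^{1-\alpha}$, $g\le\exp((\log N)^{1/3})$ and independent uniform start times, it equals
$$\min\{g,\ (N/s)^{2/g}\}$$
up to constants depending on $\alpha$. Every short pattern therefore pays the full factor $g$, while an explicit pattern of $\Theta(\log N)$ geometrically spaced delays pays a constant and needs only $O(s)$ start times. The lower bound also holds when the translates partition the time axis. When $N$ is a power of two, a second lower bound shows that no such partition attains the optimum for $g$ of order $\log N$.

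## I. Introduction

Compressive sensing (CS) recovers a signal of length $N$ with $s$ active frequencies from $O(s\log N)$ independently placed samples [2], [3]. Many devices can only place samples in groups. Polak, Duarte and Goeckel [1] expressed the cost of this restriction as a multiplicative penalty on the number of measurements. For groups of size $g$, their penalty lies between $\sqrt g$ and $g$ and depends on the support of the signal. They left support-independent penalties as a direction for further work.

Both one-dimensional groupings tested in [1] consist of translates of a single pattern of delays. Such a pattern is built into the device before the signal is known. It is then natural to ask which pattern has the smallest penalty on its worst support, and how large that penalty is.

In this paper, we answer this question up to constants, for polynomial sparsity, random signs and $g\le\exp((\log N)^{1/3})$. With uniformly random start times, the optimal penalty is $\min\{g,(N/s)^{2/g}\}$. This function is not monotone. Until $g$ reaches order $\log N/\log\log N$, no pattern makes a group worth more than a constant number of isolated samples. The penalty then falls, and it is constant once $g$ has order $\log N$. The fall cannot be seen from the guarantees in [1], [4]–[7], which give a worst-case penalty of order at least $\min\{g,\log N\}$ for every pattern.

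Our construction allows the available translates to overlap, as in [4], whereas [1] requires them to form a partition. The lower bound covers both models. We also show that, for lengths that are powers of two, the partition requirement costs an additional unbounded factor. For partitions we obtain the exact order only when $g=O(\log N/\log\log N)$.

Section II describes the measurement schemes and earlier results. Section III states and proves the bounds, using four lemmas whose proofs are in the appendices. Section IV lists the remaining questions.

## II. Background

### A. Compressive Sensing with Fourier Measurements

Index times and frequencies by $\mathbb Z_N$, and write
$$\chi_t(a)=e^{2\pi i ta/N},\qquad \hat x(a)=\sum_t x_t\chi_t(a).$$
The matrix $A(a,t)=\chi_t(a)/\sqrt N$ is unitary and perfectly incoherent. Let $A_\Omega$ contain its rows indexed by $\Omega$. We estimate a vector $x_0$ by solving
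$$\min_{x\in\mathbb C^N}\|x\|_1\quad\text{subject to}\quad A_\Omega x=A_\Omega x_0. \tag{1}$$

As in [1], [3], the support $T$ is fixed, and the sign sequence $z\in\{-1,1\}^T$ is uniform and independent of $\Omega$. *Recovery succeeds* if every $x_0$ with support $T$ and signs $z$ is the unique solution of (1). Enlarging $\Omega$ preserves success.

The spectral, Frobenius and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural.

### B. Translated Groups

A *pattern* is a set $P\subseteq\mathbb Z_N$ of size $g$. Start times $a_1,\dots,a_m$ give $M=mg$ measurements on
$$\Omega=\bigcup_{i=1}^m(a_i+P).$$
We consider two schemes.

* In the *free scheme*, the $a_i$ are independent and uniform on $\mathbb Z_N$. The expected fraction of repeated samples is at most $M/N$.
* In the *partition scheme* of [1], the sets $a+P$ with $a\in X$ partition $\mathbb Z_N$, and the $a_i$ are drawn uniformly from $X$ without replacement.

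Let $B$ be the $g\times N$ matrix with unit columns $b_t=g^{-1/2}(\chi_t(p))_{p\in P}$. Let $B_T$ contain the columns indexed by $T$.

### C. Guarantees for Grouped Measurements

For the Fourier matrix, the condition in [1] is $M\ge C\gamma|T|\log N$. Here $\gamma$ is the largest $2\to1$ norm of a group's row-normalized restriction to $T$. Bigot, Boyer and Weiss [4] treated general independent blocks, and [5]–[7] gave further support-dependent conditions. The closest result to our upper bound is due to Adcock, Boyer and Brugiapaglia [7]. In our notation, $m\ge C\|B_T\|^2\log N$ suffices for random signs, provided that $\|B_T\|^2\ge C\log N$.

The following special case of [4, Theorem 3.1 and Proposition 3.3] serves as a baseline.

**Theorem 1** [4]. *Let the measurement matrix consist of $m$ independent copies of a random block $\Phi$ with unit columns and $\mathbb E\,\Phi^H\Phi=I$. If $m\ge Cs\log(4N)\log(12/\delta)$, then $\ell_1$ minimization recovers any fixed $s$-sparse vector with probability at least $1-\delta$.*

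Thus $O(gs\log N)$ measurements suffice for every pattern in either scheme. It is shown in [4] that this is nearly sharp for one particular grouping, namely parallel lines in a separable transform. The lower bounds below apply to every pattern.

### D. Example Applications

*Triggered receivers.* In the interference-robust receiver of [1], a random zero crossing of the interferer starts a fixed sequence of samples.

*Parallel acquisition.* A bank of $g$ converters with a shared random clock and fixed channel delays implements the free scheme. It is an instance of the identical-sampling model of Chun and Adcock [6].

*Virtual arrays.* Sumsets also occur in MIMO radar [8] and in derandomized CS [9]. The nonuniform guarantees in those papers draw all summands independently of the signal. Here the support may depend on $P$.

## III. Performance Analysis for Translated Groups

### A. Performance Metric

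Let $M(P,s)$ be the least $M=mg$ for which the free scheme succeeds with probability at least $1/2$ on each support of size at most $s$. Define $M(P,X,s)$ in the same way for the partition scheme. The *support-independent penalty* is the ratio of either quantity to $M_0(s)=M(\{0\},s)$, the requirement for independent sampling.

Throughout, we fix $\alpha\in(0,1/2]$ and assume that
$$N^\alpha\le s\le N^{1-\alpha},\qquad 1\le g\le\exp\big((\log N)^{1/3}\big),\qquad N\ge N_0(\alpha). \tag{2}$$
Positive constants $c,C$ and the rates of all $o(1)$ terms depend only on $\alpha$. We put
$$\kappa(g)=\min\{g,(N/s)^{2/g}\},\qquad g_*=\frac{\log N}{\log\log N}.$$

### B. Lower Bounds and Recovery Guarantees

**Theorem 2.** *Assume (2) and consider the free scheme.*

*(a) Every pattern of size $g$ satisfies $M(P,s)\ge c\,\kappa(g)\,s\log N$.*

*(b) There is a pattern of size $g$ such that, on each support of size at most $s$, recovery succeeds with probability $1-o(1)$ whenever $M\ge C\,\kappa(g)\,s\log N$. For $g\le(\alpha/7)\log N$, one may take*
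$$P=\{1,q,q^2,\dots,q^{g-1}\},\qquad q=\big\lceil400\,(N/s)^{1/g}\big\rceil. \tag{3}$$

The case $g=1$ shows that $M_0(s)$ has order $s\log N$, so the optimal penalty has order $\kappa(g)$. Geometric delays are familiar from sparse Fourier transform algorithms, where they read off the digits of an isolated frequency [10], [11]. Here no frequency is isolated, and the decoder remains (1).

*Proof.* For $P'\subseteq\mathbb Z_N$ and $0<\rho\le1$, define the Bohr set
$$\mathcal B(P',\rho)=\{t:\operatorname{dist}(tp/N,\mathbb Z)\le\rho\ \text{ for all }p\in P'\}.$$
We use the standard bound [12]
$$|\mathcal B(P',\rho)|\ge\rho^{|P'|}N. \tag{4}$$
Indeed, by averaging, some cube of side $\rho$ in the torus contains $(tp/N)_{p\in P'}$ for at least this many $t$. Their differences lie in the Bohr set.

For part (a), we place the support in a Bohr set, so that the samples within a group are nearly equal. We then fit their common value and their small differences separately. The first lemma does each fit with a saving of $\sqrt{\log N}$ in $\ell_1$ norm.

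**Lemma 1.** *Let $a_1,\dots,a_m$ be independent with a common law $\nu$ satisfying $\max_a\nu(a)\le g/N$, where $\sqrt s\le m\le s\log N$. Let $S\subseteq\mathbb Z_N$ have size at least $sN^{\alpha/2}$. For $t\in S$, let*
$$\theta_t(a)=\sum_{j=1}^g\xi_{t,j}h_j(a),\qquad|\xi_{t,j}|\le1,\quad|h_j(a)|\le\log N,$$
*and put $\sigma^2=|S|^{-1}\sum_{t\in S}\mathbb E_{a\sim\nu}|\theta_t(a)|^2$. There is a vector $x$, depending on the $a_i$, such that*
$$\mathbb E\|x\|_1\le C(1+\sigma)\sqrt{m/\log N}$$
*and, for every $i\le m$ and $p\in\mathbb Z_N$,*
$$\mathbb E\Big|\hat x(a_i+p)-\frac1{|S|}\sum_{t\in S}\theta_t(a_i)\chi_t(p)\Big|^2\le N^{-\alpha/5}.$$

The second lemma turns these fits into a failure of (1). Its parameter $Q$ will be needed for partitions.

**Lemma 2.** *Let $\max_a\nu(a)\le g/N$. Let $Q$ divide both $N$ and $s$, and suppose that $P'=P\cap Q\mathbb Z_N$ has size $k\ge1$. Assume the following.*

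*(i) There is a union $E$ of cosets of $Q\mathbb Z_N$, with $|E|=kN/g$, such that for $\nu(a)>0$ and $p\in P$ we have $a+p\in E$ exactly when $p\in P'$.*

*(ii) The number $\eta\in(0,1]$ satisfies $|\mathcal B(P',\eta)|\ge s$ and $|\mathcal B(P',\sqrt\eta)|\ge sN^{\alpha/2}$.*

*Then, on some support of size $s$, recovery from $m$ independent start times with law $\nu$ fails with probability at least $3/4$ whenever*
$$mg\le c\,\frac kg\,\min\{k,\eta^{-2}\}\,s\log N. \tag{5}$$

By (4), condition (ii) always holds for $\eta=(s/N)^{1/k}$, because $\sqrt{sN}\ge sN^{\alpha/2}$. With this choice the minimum in (5) is $\kappa(k)$. Taking $Q=1$, $E=\mathbb Z_N$ and uniform $\nu$ proves (a).

For part (b), we use two more lemmas. The first replaces the quantity $\|B_T\|^2$ in earlier guarantees by the squared norm of a system of dual vectors.

**Lemma 3.** *Let $|T|\le s$ and $s/g\le\Lambda\le s\log N$. Suppose that a matrix $V$ with columns $v_u\in\mathbb C^g$, $u\in T$, satisfies*
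$$b_u^Hv_u=1\quad(u\in T),\qquad\|V\|^2\le\Lambda.$$
*Then the free scheme with $m\ge C\Lambda\log N$ succeeds on $T$ with probability $1-o(1)$.*

**Lemma 4.** *There is a pattern of size $g$, given by (3) when $g\le(\alpha/7)\log N$, such that every $U\subseteq\mathbb Z_N$ with $|U|\ge s/g$ satisfies*
$$\|B_U\|_*\ge c\sqrt{|U|\,g/\kappa(g)}.$$

Fix this pattern and a support $T$ of size at most $s$. For $\omega\in\mathbb C^T$, put $\tau=\|B_T\operatorname{diag}(\omega)\|_*$, and order the entries so that $|\omega_1|\ge|\omega_2|\ge\cdots$. Let $U_n$ consist of the first $n$ indices.

Multiplication by a diagonal contraction does not increase the nuclear norm, so $\tau\ge|\omega_n|\,\|B_{U_n}\|_*$. Lemma 4 gives
$$|\omega_n|\le C\tau\sqrt{\kappa(g)/(gn)}\qquad(n\ge s/g).$$
The entries with $n<s/g$ have total modulus at most $\sqrt{s/g}\,\|\omega\|_2$, and $\|\omega\|_2=\|B_T\operatorname{diag}(\omega)\|_F\le\tau$. Summing over $n$, we obtain
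$$\|\omega\|_1\le C\sqrt{\kappa(g)s/g}\ \|B_T\operatorname{diag}(\omega)\|_*.$$

By the Hahn–Banach theorem, the functional $B_T\operatorname{diag}(\omega)\mapsto\sum_u\omega_u$ extends to a functional $Y\mapsto\operatorname{tr}(V^HY)$ with $\|V\|^2\le C\kappa(g)s/g$. Evaluating it at coordinate vectors $\omega$ gives $v_u^Hb_u=1$. Lemma 3 now proves (b). ∎

We turn to the model of [1].

**Theorem 3.** *Assume (2). Every partition of $\mathbb Z_N$ into translates of a pattern of size $g$ satisfies*
$$M(P,X,s)\ge c\,\kappa(g)\,s\log N.$$
*If $N$ is a power of two, it also satisfies*
$$M(P,X,s)\ge c\,\min\{g,\ g_*^2/g\}\,s\log N. \tag{6}$$

For $g$ of order $\log N$, the penalty in (6) has order $\log N/(\log\log N)^2$, while the free scheme achieves a constant. Theorem 2(b) is therefore false for partitions in general.

*Proof.* It suffices to show failure with probability at least $3/4$ for independent uniform draws from $X$. Indeed, $2m$ such draws contain at most $2m^2g/N$ repetitions in expectation. They thus contain $m$ distinct values except with probability $2mg/N$, which is $o(1)$ in our range. The first $m$ distinct values in a sequence of independent draws form a uniform $m$-subset of $X$.

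The uniform law on $X$ has atoms of mass $g/N$. Lemma 2 with $Q=1$ gives the first bound.

Now let $N=2^n$. We may assume $0\in P$. We may also round $s$ down to a power of two, applying the lemmas with $\alpha/2$ in place of $\alpha$.

We first recall the structure of such tilings, by the usual cyclotomic argument [15]. The polynomials $P(y)=\sum_{p\in P}y^p$ and $X(y)=\sum_{a\in X}y^a$ satisfy
$$P(y)X(y)\equiv1+y+\dots+y^{N-1}\pmod{y^N-1}.$$
Hence each irreducible polynomial $1+y^{2^{i-1}}$, $1\le i\le n$, divides one of them. Let $\mathcal I$ and $\mathcal J$ be the sets of $i$ for which it divides $P(y)$ and $X(y)$, respectively. Setting $y=1$ shows that $2^{|\mathcal I|}$ divides $|P|$ and $2^{|\mathcal J|}$ divides $|X|$. Since $|P||X|=2^n$, both divisibilities are equalities, and $\mathcal I,\mathcal J$ partition $\{1,\dots,n\}$.

For $i\in\mathcal I$, the points of $P$ in each class modulo $2^{i-1}$ split equally between two classes modulo $2^i$. These doublings already account for all $2^{|\mathcal I|}$ points of $P$, so no class splits at any other level. The same holds for $X$ and $\mathcal J$. Write $k_Q=|P\cap Q\mathbb Z_N|$ for $Q=1,2,4,\dots,N$. We conclude that:

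* $k_Q$ is nonincreasing and passes through every power of two from $g$ to $1$;
* $X$ is equally distributed among $Qk_Q/g$ classes modulo $Q$.

The set $E=X+(P\cap Q\mathbb Z_N)$ is contained in $X+Q\mathbb Z_N$. Both have size $k_QN/g$, so they are equal. Since representations $a+p$ are unique, $E$ satisfies condition (i) of Lemma 2.

Let $k$ be the largest power of two not exceeding $\min\{g,\alpha g_*\}$. Then $(N/s)^{2/k}\ge\log^2N$, so $\kappa(k)=k$. Also $k^2/g\ge c\min\{g,g_*^2/g\}$. If $k_s\le k$, some $Q\le s$ has $k_Q=k$, and Lemma 2 gives (6).

If $k_s>k$, we use the Dirac comb argument of [2], [16], with $Q=s$. The set $X$ occupies $D=sk_s/g\ge N^{\alpha/2}$ classes modulo $s$. By the coupon collector bound, $m\le\frac12D\log D$ draws miss one of these classes, say $r+s\mathbb Z_N$, with probability $1-o(1)$. This class lies in $E$, so by (i) it is disjoint from $\Omega$.

Take $T=(N/s)\mathbb Z_N$, and let $w_u=\overline{\chi_u(r)}$ on $T$ and zero elsewhere. Then $\hat w$ is supported on $r+s\mathbb Z_N$, so $A_\Omega w=0$. The Erdős–Littlewood–Offord inequality, applied to the real or imaginary part of $w$, gives $\mathbb P(z^Tw=0)=O(s^{-1/2})$. If $z^Tw\ne0$, multiply $w$ by a phase to make $z^Tw>0$. Then $\|z-\epsilon w\|_1<\|z\|_1$ for small $\epsilon>0$. Thus recovery fails for $mg\le c\,k_s\,s\log N$, and $k_s>k\ge k^2/g$. ∎

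### C. Evaluation of the Performance Metric

The function $\kappa$ equals $g$ as long as $g\log g\le2\log(N/s)$. Its maximum has order $g_*$. By Theorems 1–3, every pattern with $g\le\alpha g_*$ has penalty of order $g$ in both schemes. When $N$ is a power of two, (6) extends this to all partitions with $g=O(g_*)$.

The two one-dimensional patterns of [1] are arithmetic progressions $\{0,d,\dots,(g-1)d\}$. For these,
$$\mathcal B(P,g^{-1/2})\supseteq\mathcal B(\{d\},g^{-3/2}),$$
and the latter set has at least $Ng^{-3/2}$ elements. Lemma 2 applies with $Q=1$ and $\eta=g^{-1/2}$. Their penalty therefore has order $g$ throughout (2).

Finally, we compare Theorem 2(b) with the earlier guarantees. Each sufficient condition in [4]–[7] requires $m\ge c\|B_T\|^2\log N$. So does the condition in [1], since $\gamma\ge g\|B_T\|^2/s$. Given any pattern, choose $k=\min\{g,\lfloor\log_8(N/s)\rfloor\}$ of its points. By (4), their Bohr set of radius $1/8$ contains a set $T$ of size $s$. For these points $p$ and all $u\in T$, we have $\operatorname{Re}\chi_u(p)\ge1/\sqrt2$. Testing $B_T$ on the all-ones vector gives
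$$\|B_T\|^2\ge ks/(2g).$$
Those conditions thus cannot certify a penalty below $c\min\{g,\log N\}$ for any pattern. For $g\ge\log N$, Theorem 2(b) improves on them by a factor of order at least $\log N$, and Theorem 2(a) shows that only constants remain to be gained.

## IV. Conclusions and Future Work

We have determined the optimal support-independent penalty for uniformly translated delay patterns, under random signs and the assumptions (2). The result is asymptotic, and its constants have not been optimized.

Several cases remain open. For partitions with $N$ a power of two and $g\gg g_*$, we do not know whether the penalty $\max\{1,g_*^2/g\}$ is attainable. Our upper bound does not cover arbitrary signs, subpolynomial sparsity, or groups of polynomial size. Our lower bounds concern the program (1), and other decoders may behave differently.

## Appendix A: Proof of Lemma 1

The vector $x$ is built from Riesz products, a classical device for interpolation on lacunary sets.

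Let $\psi_t(a)$ be either the real or the imaginary part of $\overline{\chi_t(a)}\theta_t(a)$. It suffices to approximate $|S|^{-1}\sum_t\psi_t(a_i)\chi_t(a_i+p)$ with mean-square error $N^{-\alpha/4+o(1)}$ in each case, and then combine the two vectors as real and imaginary contributions.

We have $|\psi_t|\le g\log N$. For $d\in\mathbb C^S$, the Cauchy–Schwarz inequality in $j$, the bound on $\nu$, and Parseval's identity give
$$\mathbb E\Big|\sum_td_t\overline{\chi_t(a)}\theta_t(a)\Big|^2\le\Delta\|d\|_2^2,\qquad\Delta=g^3\log^2N=N^{o(1)}.$$
The same bound holds for the conjugate functions, and hence for the $\psi_t$. Write $\mu_t=\mathbb E\psi_t$ and $\phi_t=\psi_t-\mu_t$. The matrix $(\mathbb E\psi_t\psi_{t'})$ is the sum of the positive semidefinite matrices $\mu\mu^T$ and $(\mathbb E\phi_t\phi_{t'})$. Each therefore has norm at most $\Delta$.

Put $\sigma_t^2=\mathbb E\psi_t^2$, and define
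$$\varepsilon=\frac{\alpha\log N}{4m},\qquad\lambda_t=\frac{\sqrt\varepsilon}{1+\sigma_t},\qquad R_t=\prod_{i=1}^m\big(1+\lambda_t\phi_t(a_i)\big).$$
Set $x_t=R_t/(|S|\lambda_t)$ for $t\in S$, and zero elsewhere. Since $m\ge N^{\alpha/2}$, we have $|\lambda_t\phi_t|\le1$. Thus $R_t\ge0$ and $\mathbb ER_t=1$, which gives
$$\mathbb E\|x\|_1\le(1+\sigma)/\sqrt\varepsilon.$$

Fix $i$, and let $R_t'$ be the product with its $i$th factor removed. The matrix $K=(\lambda_t\lambda_{t'}\mathbb E\phi_t\phi_{t'})$ is positive semidefinite. Its diagonal entries are at most $\varepsilon$, and its norm is at most $\varepsilon\Delta$. By independence,
$$\mathbb ER_t'R_{t'}'=(1+K_{tt'})^{m-1}.$$
Schur's inequality $\|K\circ Y\|\le(\max_tK_{tt})\|Y\|$ for entrywise products shows that the $j$th entrywise power of $K$ has norm at most $\Delta\varepsilon^j$ for $j\ge1$. Since $(1+\varepsilon)^m\le N^{\alpha/4}$, the binomial expansion gives
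$$\mathbb E(R_t')^2\le N^{\alpha/4},\qquad\|\operatorname{Cov}(R')\|\le\Delta N^{\alpha/4}. \tag{7}$$

The approximation error at $a_i+p$ is exactly
$$\frac1{|S|}\sum_{t\in S}\Big[\frac{R_t'}{\lambda_t}+(R_t'-1)\phi_t(a_i)-\mu_t\Big]\chi_t(a_i+p).$$
We bound the mean squares of its three parts.

For the first, average over $a_i$, which is independent of $R'$. Parseval's identity and (7) give at most
$$g|S|^{-2}\sum_tN^{\alpha/4}\lambda_t^{-2}\le mN^{\alpha/4+o(1)}/|S|.$$
For the second, condition on $a_i$ and use the covariance bound. This gives at most $\Delta N^{\alpha/4}(2g\log N)^2/|S|$. The third is at most $\|\mu\|_2^2/|S|\le\Delta/|S|$. Since $m/|S|\le N^{-\alpha/2}\log N$, all three are at most $N^{-\alpha/4+o(1)}$. ∎

## Appendix B: Proof of Lemma 2

By monotonicity, we may take the largest $m$ allowed by (5). For fixed $c\le1$ and large $N$, it lies between $\sqrt s$ and $s\log N$.

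The Bohr sets of $P'$ are unions of cosets of $(N/Q)\mathbb Z_N$. Choose $T\subseteq\mathcal B(P',\eta)$ to be a union of $s/Q$ such cosets. Put
$$S=\mathcal B(P',\sqrt\eta),\qquad\beta_p=\frac1{|S|}\sum_{t\in S}\chi_t(p).$$
Summing over cosets shows that $\beta_p=0$ for $p\in P\setminus P'$. For $p\in P'$, the symmetry $S=-S$ makes $\beta_p$ an average of cosines, so $0\le1-\beta_p\le2\pi^2\eta$. Therefore
$$|\chi_u(p)-\beta_p|\le27\eta\qquad(u\in T,\ p\in P'). \tag{8}$$

Let $\Pi$ be the orthogonal projection defined by $\widehat{\Pi x}=\mathbf 1_E\hat x$. Its entries $\Pi_{tu}$ vanish unless $u-t\in(N/Q)\mathbb Z_N$, and its diagonal entries equal $k/g$. It thus restricts to a projection on $\mathbb C^T$ of trace $d=sk/g$. Put $w=\Pi z$. The real variable $z^Tw$ has mean $d$ and variance at most $2d$, so
$$\mathbb P(z^Tw\ge d/2)=1-o(1). \tag{9}$$

We now construct a vector of small $\ell_1$ norm with the same measurements as $w$. Define
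$$f(a)=\hat z(a)/\sqrt s,\qquad h_p(a)=f(a+p)-\beta_pf(a)\quad(p\in P'),$$
and set $h_p=0$ for $p\in P\setminus P'$. Condition (i) gives
$$\hat w(a_i+p)=\sqrt s\,\big(\beta_pf(a_i)+h_p(a_i)\big)\qquad(p\in P). \tag{10}$$

By Hoeffding's inequality, the event $\mathcal G=\{\|f\|_\infty\le\frac12\log N\}$ has probability $1-o(1)$. Condition on $z\in\mathcal G$ and apply Lemma 1 twice.

* With frequency set $S$ and $\theta_t=f$, we obtain $x^{(1)}$, whose target values are $\beta_pf(a_i)$. The corresponding $\sigma^2$ has mean $1$ over all $z$.
* With frequency set $\mathbb Z_N$ and $\theta_t=\sum_{p\in P'}\overline{\chi_t(p)}h_p$, we obtain $x^{(2)}$, whose target values are $h_p(a_i)$. Here $\sigma^2=\sum_p\mathbb E_\nu|h_p|^2$, whose mean over all $z$ is at most $27^2k\eta^2$ by (8).

Let $x^{(3)}$ have transform $\hat w-\sqrt s(\hat x^{(1)}+\hat x^{(2)})$ on $\Omega$ and zero elsewhere. Then
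$$x=\sqrt s\,(x^{(1)}+x^{(2)})+x^{(3)}$$
satisfies $A_\Omega x=A_\Omega w$. Parseval's identity gives $\|x^{(3)}\|_1\le\|\hat x^{(3)}\|_2$. By (10) and Lemma 1, the latter has mean at most $2\sqrt{smgN^{-\alpha/5}}$. Hence, with $c$ as in (5),
$$\mathbb E\big[\|x\|_1\mathbf 1_{\mathcal G}\big]\le C\sqrt{\frac{sm(1+k\eta^2)}{\log N}}\le C\sqrt{2c}\,d.$$

Choose $c$ small. Markov's inequality and (9) then give $\|x\|_1<z^Tw$ with probability at least $3/4$. On this event, since $w$ is supported on $T$,
$$\|z+\epsilon(x-w)\|_1\le s-\epsilon z^Tw+\epsilon\|x\|_1+O(\epsilon^2)<s$$
for small $\epsilon>0$. Thus $x_0=z$ does not solve (1). ∎

## Appendix C: Proof of Lemma 3

We apply the golfing scheme of Gross [13] and Candès and Plan [14] to a matrix-valued residual. Its spectral norm may grow during the iteration, so we track its row norms instead.

We use two concentration results. First, let $\xi_1,\dots,\xi_n$ be independent copies of a centered random vector $\xi$, with $\|\xi\|_2\le b$ and $\mathbb E|\langle\xi,y\rangle|^2\le v$ for all unit $y$. Bousquet's form of Talagrand's inequality [17] implies that, with probability at least $1-e^{-r}$,
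$$\Big\|\frac1n\sum_i\xi_i\Big\|_2\le2\sqrt{\frac{\mathbb E\|\xi\|_2^2}n}+\sqrt{\frac{2vr}n}+\frac{4br}{3n}. \tag{11}$$
Second, let $G$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$, with $\mathbb EG=I$. The matrix Chernoff bound [18] gives
$$\mathbb P(\|G\|\ge r)\le d\,(e/r)^{r/b}\qquad(r\ge e). \tag{12}$$

*Construction.* Put $L=g\log N$. Since $\|V\|_F^2\le g\Lambda\le gs\log N$, at most $s/g$ columns have norm above $L$. Replace each such column $v_u$ by $b_u$. This increases $\|V\|^2$ by at most $s/g\le\Lambda$. The matrix $F=B^HV$ now satisfies
$$F_{uu}=1,\qquad|F_{tu}|\le L,\qquad\sum_{u\in T}|F_{tu}|^2\le2\Lambda\quad(t\in\mathbb Z_N).$$

Let $C_0=1200$ and $J=\lceil\log N\rceil$. Take disjoint batches of start times, of sizes
$$m_1=\lceil C_0\Lambda\log N\rceil,\qquad m_2=\dots=m_J=\lceil C_0\Lambda\rceil.$$
Their total size is $O(\Lambda\log N)$. For $t\in\mathbb Z_N$ and $u\in T$, define
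$$Y_j(t,u)=\frac{F_{tu}}{m_j}\sum_{a\in\text{batch }j}\chi_{u-t}(a).$$
The columns of $Y_j$ lie in the range of $A_\Omega^H$. The mean $\mathbb EY_j$ is the identity on the rows in $T$ and zero on the other rows.

Start from $R_0=I$. Set $W_j=(Y_j-\mathbb EY_j)R_{j-1}$, and let $R_j$ be the restriction of $-W_j$ to the rows in $T$. By telescoping,
$$Z=\sum_{j=1}^JY_jR_{j-1}$$
equals $I-R_J$ on the rows in $T$ and $\sum_jW_j$ on the other rows. Let $\rho_j$ be the largest Euclidean norm of a row of $W_j$, with $\rho_0=1$.

*One step.* Condition on the first $j-1$ batches, and let $r_u$ be the rows of $R_{j-1}$. Row $t$ of $W_j$ is an average of $m_j$ independent copies of the centered vector
$$\xi=\sum_{u\in T\setminus\{t\}}F_{tu}\chi_{u-t}(a)\,r_u.$$
Orthogonality of characters gives
$$\mathbb E\|\xi\|_2^2=\sum_{u\ne t}|F_{tu}|^2\|r_u\|_2^2\le\min\big\{2\Lambda\rho_{j-1}^2,\ L^2\|R_{j-1}\|_F^2\big\}. \tag{13}$$
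In (11) we may take $b=\sqrt{2\Lambda}\,\|R_{j-1}\|$, $v=L^2\|R_{j-1}\|^2$ and $r=3\log N$. Recall that $m_j\ge\Lambda\ge s/g$. A union bound over rows and batches shows that, with probability $1-o(1)$, the following hold for all $j$:
$$\rho_j\le\sqrt{8\Lambda/m_j}\,\rho_{j-1}+L^2\|R_{j-1}\|/\sqrt s, \tag{14}$$
$$\rho_j\le2L^2\|R_{j-1}\|_F/\sqrt s. \tag{15}$$

*Early steps.* Let $G_j$ be the $T\times T$ matrix with entries $m_j^{-1}\sum_{a\in\text{batch }j}\chi_{u-t}(a)$. Its summands have norm at most $s/m_j\le g$. By (12), with probability $1-o(1)$ we have $\|G_j\|\le3L$ for all $j$. The restriction of $Y_j$ to the rows in $T$ is
$$\sum_{p\in P}\operatorname{diag}\big(\overline{b_t(p)}\big)_{t\in T}\ G_j\ \operatorname{diag}\big(v_u(p)\big)_{u\in T},$$
which has norm at most $3\sqrt g\,L^2$. Hence $\|R_j\|\le L^{3j}$.

Put $J_1=\lceil\sqrt{\log N}\rceil$. By (2), $L^{3J_1}=N^{o(1)}$. For $j\le J_1$, the last term of (14) is therefore at most $N^{-\alpha/3}$. The coefficient of $\rho_{j-1}$ is at most $1/2$, and at most $\sqrt{8/(C_0\log N)}$ when $j=1$. It follows that
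$$\sum_{j\le J_1}\rho_j\le2\sqrt{\frac8{C_0\log N}}+2J_1N^{-\alpha/3}.$$

*Late steps.* Take unconditional expectations in the equality in (13). At step $j$, the largest expected squared row norm of the residual is multiplied by at most $2\Lambda/m_j\le1/16$. Thus $\mathbb E\|R_j\|_F\le4^{-j}\sqrt s$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_{j=J_1}^J\|R_j\|_F\le2^{-J_1}\sqrt s\qquad\text{and}\qquad\|R_J\|\le1/2.$$
Now (15) and (2) give $\sum_{j>J_1}\rho_j\le2L^22^{-J_1}=o(1/\log N)$. Altogether,
$$\sum_{j=1}^J\rho_j\le6/\sqrt{C_0\log N}.$$

*The certificate.* Put $\pi=Z(I-R_J)^{-1}z$. This vector lies in the range of $A_\Omega^H$ and equals $z$ on $T$. The matrix multiplying $z$ is independent of $z$, and its rows outside $T$ have norm at most $12/\sqrt{C_0\log N}$. Hoeffding's inequality for real and imaginary parts gives
$$\mathbb P\Big(\max_{t\notin T}|\pi_t|\ge1\Big)\le4N\exp(-C_0\log N/576)=o(1).$$
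Since $I-R_J$ is invertible, the columns of $A_\Omega$ indexed by $T$ are linearly independent. These properties of $\pi$ and $A_\Omega$ imply that every $x_0$ with support $T$ and signs $z$ is the unique solution of (1) [19, Theorem 4.26]. ∎

## Appendix D: Proof of Lemma 4

Write $\Sigma_U=B_UB_U^H/|U|$. We must show that $\operatorname{tr}\Sigma_U^{1/2}\ge c\sqrt{g/\kappa(g)}$.

We begin with a general estimate. Let $y,y'$ be independent copies of a random vector in $\mathbb C^g$, and let $\Sigma=\mathbb Eyy^H$. For $h\ge3$,
$$\mathbb P(\|y-y'\|_2\le\delta)\le e^{-h}\quad\Longrightarrow\quad\operatorname{tr}\Sigma^{1/2}\ge c\,\delta\sqrt h. \tag{16}$$
To prove this, put $\tau=\operatorname{tr}\Sigma^{1/2}$ and work in the range of $\Sigma$. Since $\mathbb Ey^H\Sigma^{-1/2}y=\tau$, the ellipsoid $\{y^H\Sigma^{-1/2}y\le2\tau\}$ has probability at least $1/2$. Its Gaussian width in $\mathbb R^{2g}$ is at most $2\tau$. By Sudakov's inequality [20], it can be partitioned into $n\le\exp(C\tau^2/\delta^2)$ sets of diameter at most $\delta$. The vectors $y,y'$ fall in the same set with probability at least $1/(4n)$. Hence $C\tau^2/\delta^2\ge h-\log4\ge h/2$, which proves (16).

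*Case 1: $g\le(\alpha/7)\log N$.* Use the pattern (3). We have $q^g\le800^gN/s\le N$, so its elements are distinct.

We count the frequencies $t$ with $\|b_t-b_0\|_2\le1/q$. For $0\le j\le g$, let $\vartheta_j\in(-1/2,1/2]$ represent $tq^j/N$ modulo one. Since $|e^{2\pi i\vartheta}-1|\ge4|\vartheta|$ on this interval, such a frequency satisfies
$$\sum_{j<g}|\vartheta_j|\le g/(4q).$$
The integers $d_j=q\vartheta_j-\vartheta_{j+1}$ then satisfy $\sum_{j<g}|d_j|\le g$. There are at most $2^g\binom{2g}g\le8^g$ such integer sequences. Moreover,
$$\vartheta_0=\sum_{j<g}d_jq^{-j-1}+\vartheta_gq^{-g}.$$
Each sequence thus allows at most $Nq^{-g}+1\le2s\,400^{-g}$ frequencies. The total count is at most $2s\,50^{-g}$.

Let $y=b_u$ with $u$ uniform on $U$. Since $\|b_u-b_{u'}\|_2=\|b_{u-u'}-b_0\|_2$ and $|U|\ge s/g$,
$$\mathbb P(\|y-y'\|_2\le1/q)\le2g\,50^{-g}\le e^{-3g}.$$
By (16), $\operatorname{tr}\Sigma_U^{1/2}\ge c\sqrt g\,(s/N)^{1/g}$. Also $\operatorname{tr}\Sigma_U^{1/2}\ge1$, because $\operatorname{tr}\Sigma_U=1$. Together these bounds give the claim.

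*Case 2: $(\alpha/7)\log N<g<10^4\log N$.* Take the pattern (3) of size $g_0=\lfloor(\alpha/7)\log N\rfloor$, and add $g-g_0$ arbitrary new points. For the smaller pattern, $q\le C$, and the collision probability above is at most $2g\,50^{-g_0}\le e^{-3g_0}$. Deleting rows does not increase the nuclear norm. Accounting for normalization, we obtain
$$\operatorname{tr}\Sigma_U^{1/2}\ge\sqrt{g_0/g}\cdot c\sqrt{g_0}\ge c'\sqrt g.$$

*Case 3: $g\ge10^4\log N$.* Draw $p_1,\dots,p_g$ independently and uniformly. We compare first absolute moments, an idea also used by Wootters [21] to avoid extra logarithmic factors. Symmetrization and the contraction principle [20] give
$$\mathbb E\sup_{x\in\mathbb R^N,\ \|x\|_1\le1}\Big(\mathbb E_a|\operatorname{Re}\hat x(a)|-\frac1g\sum_j|\operatorname{Re}\hat x(p_j)|\Big)\le\frac2g\,\mathbb E\max_t\Big|\sum_j\epsilon_j\operatorname{Re}\chi_t(p_j)\Big|\le3\sqrt{\frac{\log N}g}.$$
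Here $a$ is uniform on $\mathbb Z_N$ and the $\epsilon_j$ are independent signs. The same bound holds for imaginary parts. The suprema are nonnegative, and the $p_j$ are distinct with probability $1-o(1)$. By Markov's inequality, some pattern therefore satisfies
$$\sqrt2\,\|Bx\|_2\ge\mathbb E_a|\hat x(a)|-12\|x\|_1\sqrt{\log N/g}\qquad(x\in\mathbb R^N). \tag{17}$$
Fix such a pattern.

Call a set *Sidon* if $u_1+u_2=u_3+u_4$ within it forces $\{u_1,u_2\}=\{u_3,u_4\}$. Put $n=\lfloor N^{\alpha/4}\rfloor$. When a Sidon set with fewer than $n$ elements is extended, at most $n^3+2n^2\le3n^3$ points are forbidden. Since $|U|\ge6n^3$, a greedy procedure covers at least half of $U$ by disjoint Sidon sets of size $n$. The function $\operatorname{tr}\Sigma^{1/2}$ is concave and monotone on positive semidefinite matrices. It therefore suffices to prove $\operatorname{tr}\Sigma_{U'}^{1/2}\ge c\sqrt g$ for each such Sidon set $U'$.

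For $x$ supported on $U'$, we have $\mathbb E_a|\hat x|^4\le2\|x\|_2^4$. Hölder's inequality then gives $\mathbb E_a|\hat x|\ge\|x\|_2/\sqrt2$.

Let $k=\lfloor10^{-4}g/\log N\rfloor\ge1$, and set
$$y=k^{-1/2}\sum_{i=1}^k\epsilon_ib_{u_i},$$
where the $u_i$ are independent and uniform on $U'$. Then $\mathbb Eyy^H=\Sigma_{U'}$. Also $y-y'=k^{-1/2}Bx$, where $x$ is a signed sum of $2k$ independently drawn coordinate vectors. In particular, $\|x\|_1\le2k$.

The probability that more than $k/2$ of these draws repeat an earlier index is at most
$$2^{2k}(2k/n)^{k/2}\le N^{-\alpha k/10}.$$
Otherwise at least $k$ indices occur exactly once, so $\|x\|_2\ge\sqrt k$. In that case (17) gives
$$\sqrt2\,\|y-y'\|_2\ge1/\sqrt2-0.24,$$
and hence $\|y-y'\|_2>1/4$. Applying (16) with $\delta=1/4$ and $h=\alpha k\log N/10\ge cg$ completes the proof. ∎
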